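# A Bandwidth-Free Average Log-Bayes Factor Test and Its Failure in Dimension Eight

Claude

*Autonomous unpublished manuscript*

**Abstract:** The average log-Bayes factor (ALB) test of Merchant and Hart compares two densities by means of a bandwidth prior, whose scale must be selected. We study the scale invariant priors $h^{a-1}$, which leave nothing to select. Densities on $\mathbb R^d$ are assumed bounded and compactly supported, and the two sample sizes comparable. For $0<a<d$, the permutation test is consistent against all alternatives if and only if an explicit digamma inequality holds. When $d\le 7$, the choice $a=d/2$ with critical value 0 has type I error probability tending to 0 and attains the minimax separation rate, up to a logarithm, over Sobolev balls of every order. When $d\ge 8$, the same test has power tending to 0 against a fixed pair of smooth densities. For equal sample sizes and nonnegative critical values, every other exponent misses the minimax rate by a power of the sample size, as does the original univariate test. The dimension threshold comes from a link between ALB and Maz'ya's weighted positivity inequality.

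**Keywords:** Bayes factors; improper priors; permutation tests; minimax testing; Riesz kernels

## 1. Introduction

Ref. [1] introduced a two-sample statistic, $ALB$, that averages log-Bayes factors built from leave-one-out kernel estimates. Under regularity conditions, the test that rejects when $ALB>0$ has both error probabilities tending to 0. The authors point out one disappointment: integrating over a bandwidth prior only replaces the bandwidth by the scale of the prior. They choose that scale by likelihood cross-validation, using the kernel of [2].

Here we ask how far the method can be improved by a better prior. The improper priors $h^{a-1}$ have no scale, and they reduce the statistic to a function of ratios of interpoint distances. For bounded, compactly supported densities we show that one of them, $a=d/2$, is nearly minimax at all smoothness levels in dimensions 1 to 7. A lower bound shows that the test of [1] is not. We then construct an example showing that the improvement ends at dimension 8. There, no prior in this family is nearly minimax with the nonnegative critical values recommended in [1].

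The minimax rate goes back to [3]. Tests that aggregate quadratic kernel statistics attain it up to iterated logarithms [4–6], in any dimension, and we do not improve on their rates. Our concern is what a single cross-validated likelihood ratio can do without tuning. Singular kernels were used to remove the smoothing parameter from regression in [7], whose kernel corresponds to $a=0$. Negative Sobolev distances, for which the order $d/4$ is critical in testing, are studied in [8].

The obstacle peculiar to $ALB$ is that, without a shrinking bandwidth, its limit need not be positive. Positivity amounts to concavity of the similarity-sensitive entropy of [9], which was conjectured for a class of bounded kernels in [10] and is known to fail for some kernels (see [11]). We show that the second derivative of this entropy is an average of the weighted forms that Maz'ya [12] introduced for the biharmonic Wiener test. The sign of those forms for fractional Laplacians, including the digamma criterion below, is due to Eilertsen [13,14]. We include a proof because a quantitative version is needed. To our knowledge, the link itself, the uniform bound in Proposition 1 and the statistical results are new.

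## 2. Methodology

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from densities $f$ and $g$ on $\mathbb R^d$. Put $N=m+n$, $\rho=m/N$ and $f_\rho=\rho f+(1-\rho)g$, and let $Z_1,\dots,Z_N$ be the combined sample. Write $\mathbb B_t$ for the ball of radius $t$ about 0. We use two conditions throughout.

**C1.** Both $f$ and $g$ belong to $\mathcal F(M)$, the class of densities that are bounded by $M$ and vanish outside $\mathbb B_1$.

**C2.** As $N\to\infty$, $\rho$ tends to a limit in $(0,1)$.

### 2.1. The Test Statistic

For a kernel $L$ and observations $\mathbf U=(U_1,\dots,U_k)$, let

$$CV(\mathbf U)=\frac1k\sum_{i=1}^k\log\Big(\frac1{k-1}\sum_{j\ne i}L(U_i-U_j)\Big).$$

If the standard normal kernel $K$ is given the bandwidth prior $\pi$, the statistic of [1] is

$$ALB=\rho\,CV(\mathbf X)+(1-\rho)\,CV(\mathbf Y)-CV(\mathbf Z),\qquad L(u)=\int_0^\infty\pi(h)h^{-d}K(u/h)\,dh .$$

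Fix $\alpha\in(0,1)$, and let $t_{m,n}$ be the $1-\alpha$ quantile of the permutation distribution of $ALB$. The null hypothesis $f\equiv g$ is rejected when $ALB$ exceeds a critical value. We consider the three critical values discussed in [1], namely $t_{m,n}$, $0$ and the recommended $\max(0,t_{m,n})$.

### 2.2. The Effect of Using Scale Invariant Priors

Take $\pi(h)=h^{a-1}$ with $a<d$. A change of variable gives

$$L(u)\propto|u|^{-\gamma},\qquad \gamma=d-a .$$

The constant of proportionality cancels from $ALB$, as does any rescaling of the prior. The statistic is unchanged by translating or dilating the data, so C1 covers all bounded densities of bounded support.

For $0<a<d$, define

$$v_q=L*q,\qquad \Phi(q)=\int q\log v_q,\qquad \mathcal E(\varphi)=\int\varphi\,(L*\varphi).$$

The quantity estimated by $ALB$ is

$$\Delta=\rho\,\Phi(f)+(1-\rho)\,\Phi(g)-\Phi(f_\rho).$$

With $\psi$ the digamma function, its sign is governed by

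$$\kappa=\psi(a/2)+\psi(\gamma/2)-\psi(d/2)-\psi(1).$$

**Proposition 1.** *Let $0<a<d$. There are positive constants $c$ and $C$, depending only on $d$, $a$ and $M$, such that the following hold.*

*(a) For $f,g\in\mathcal F(M)$, $|\Delta|\le C\,\mathcal E(f-g)$.*

*(b) If $\kappa\le0$ and $f,g\in\mathcal F(M)$, then $\Delta\ge c\,\rho(1-\rho)\,\mathcal E(f-g)$.*

*(c) If $\kappa>0$, there are infinitely differentiable densities $f$ and $g$, supported in $\mathbb B_1$, with $\Delta<0$ for every $\rho\in(0,1)$.*

Since $\psi$ is concave, $\kappa$ increases in each of $a$ and $\gamma$, and for fixed $d$ it is largest at $a=d/2$. Its values at $a=d/2$ are

$$\pi-4\log2-\tfrac25=-0.03\ldots\quad(d=7),\qquad \tfrac16\quad(d=8).\tag{1}$$

Thus $\kappa<0$ for every $a\in(0,d)$ when $d\le7$, whereas $\kappa>0$ for $a=d/2$ when $d\ge8$.

### 2.3. Consistency and Power

**R1.** *Let $0<a<d$, and use the critical value $t_{m,n}$ or $\max(0,t_{m,n})$. If $\kappa\le0$, the power tends to 1 against every pair of distinct densities satisfying C1. If $\kappa>0$, the power tends to 0 against the pair in Proposition 1(c), and this is also true for the critical value 0.*

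Making the prior proper does not remove the failure. Suppose a fixed proper prior is asymptotic to a multiple of $h^{a-1}$ as $h\to0$. Then $|u|^\gamma L(u)$ has a positive limit at 0. Shrink the pair in Proposition 1(c) until $|u|^\gamma L(u)$ is within a factor $e^{\eta}$ of that limit at all differences of observations. Then $ALB$ and all its permuted values are within $2\eta$ of their scale invariant versions, so for small $\eta$ the power still tends to 0.

To describe local power, let $H^s$ be the Sobolev space of order $s>0$, and put

$$\mathcal A(s,\varepsilon)=\{(f,g)\in\mathcal F(M)^2:\ \|f-g\|_{H^s}\le M,\ \|f-g\|_2\ge\varepsilon\},\qquad r=\frac{2s}{4s+d}.$$

The minimax separation rate is $N^{-r}$.

**R2.** *Let $a=d/2$.*

*(a) In every dimension, $P(ALB>0)\le C/\log N$ uniformly over $f\equiv g\in\mathcal F(M)$. Also $P(t_{m,n}<0)\to1$ uniformly over $f,g\in\mathcal F(M)$.*

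*(b) Let $d\le7$. For every $s>0$ there is a constant $C_0$ such that the tests with critical values 0 and $\max(0,t_{m,n})$ have power tending to 1 uniformly over $\mathcal A\big(s,C_0(\log N/N)^r\big)$.*

*(c) Let $d\le 7$ and $s>0$. With critical value $t_{m,n}$, the power tends to 1 uniformly over $\mathcal A(s,\varepsilon_N)$ whenever $\varepsilon_N/(\sqrt{\log N}/N)^r\to\infty$.*

None of these tests depends on $s$ or $M$. The one with critical value 0 needs neither cross-validation nor permutations.

## 3. Lower Bounds

Recall that [1] uses the univariate kernel $L_0(u)\propto\exp[-\frac12\log^2(1+|u|)]$. Its bandwidth is a symmetric function of the combined sample, restricted to $[N^{-1+\epsilon},N^{-\epsilon}]$ for a fixed $\epsilon>0$.

**R3.** *Let $m=n$, $s>0$ and $M\ge2/\mathrm{vol}(\mathbb B_1)$. Consider any test that rejects only when $ALB>0$. In each of the following cases there is $\delta>0$ such that the smallest power over $\mathcal A(s,N^{-r+\delta})$ stays bounded away from 1 as $N\to\infty$:*

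*(a) the prior is $h^{a-1}$ with $d/2<a<d$;*

*(b) the prior is $h^{a-1}$ with $-\infty<a<d/2$;*

*(c) $d=1$, the kernel is $L_0$, and the bandwidth is any symmetric function of the combined sample with values in $[N^{-1+\epsilon},N^{-\epsilon}]$.*

*In cases (b) and (c) the smallest power tends to 0. For the prior $h^{d/2-1}$, the smallest power over $\mathcal A(s,\varepsilon_N)$ tends to 0 whenever $\varepsilon_N=o((\log N/N)^r)$.*

The last assertion shows that the rate in R2(b) is exact. Call a test *nearly minimax* if its power tends to 1 uniformly over $\mathcal A(s,N^{-r+\delta})$ for all $M,s,\delta>0$. Combining (1) with R1–R3 gives a complete classification.

**Corollary 1.** *Let $m=n$, and use the critical value 0 or $\max(0,t_{m,n})$. The $ALB$ test with prior $h^{a-1}$, $a<d$, is nearly minimax if and only if $a=d/2$ and $d\le7$.*

## 4. Conclusions and Future Work

For bounded, compactly supported densities in at most seven dimensions, the prior $h^{d/2-1}$ removes the smoothing parameter from $ALB$ and improves the separation rate to within a logarithm of the optimum. From dimension eight on, the only scale invariant prior that could do so with a nonnegative critical value is inconsistent.

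Our results are asymptotic, and the bound in R2(a) decreases slowly, so $\max(0,t_{m,n})$ remains the safer critical value in practice. We have not treated unbounded supports. We also do not know whether some fixed prior that is not asymptotically a power at 0 can be nearly minimax when $d\ge8$.

## Appendix A

### Appendix A.1. Preliminaries

Until Appendix A.6 we assume $0<a<d$. Normalize $L$ to have Fourier transform $|\xi|^{-a}$, and let $A$ be the operator with symbol $|\xi|^a$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the densities in $\mathcal F(M)$. We use two standard facts.

**F1.** For $q\in\mathcal F(M)$, the potential $v_q$ lies between $c$ and $C$ on $\mathbb B_3$, and it is uniformly bounded there in each Hölder space of order less than $a$. A compactly supported Hölder function of order greater than $a/2$ is a bounded multiplier on $H^{a/2}$ and $H^{-a/2}$ [15]. This therefore applies uniformly to $v_q$ and $1/v_q$, after a smooth cutoff.

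**F2.** For $\varphi\in L^2$ supported in $\mathbb B_1$, $\mathcal E(\varphi)\asymp\|\varphi\|^2_{H^{-a/2}}$. Indeed, $|\xi|^{-a}$ is locally integrable, and $|\hat\varphi(\xi)|\le C\|\varphi\|_{H^{-a/2}}$ for $|\xi|\le1$.

Together with the Cauchy–Schwarz inequality for $\mathcal E$, these give

$$\mathcal E(\varphi/v_q)\le C\mathcal E(\varphi),\qquad \|L*\varphi\|^2_{L^2(\mathbb B_1)}\le C\mathcal E(\varphi)\le C\|\varphi\|_2^2.\tag{A1}$$

### Appendix A.2. A Weighted Inequality

Let $\mathcal W$ consist of the smooth real functions $w$ with $|\partial^\beta w|\le C_\beta(1+|x|)^{-1-|\beta|}$ for every multi-index $\beta$. Such a function can be written as $\sum_{j\ge0}2^{-j}w_j(2^{-j}x)$, with the $w_j$ bounded in $C_c^\infty(\mathbb B_2)$. Since $|Aw_j|\le C(1+|x|)^{-d-a}$, summation gives

$$|Aw|\le C(1+|x|)^{-a-1/2},\qquad w=L*Aw .$$

Define $G(w)=\int L\,w\,Aw$.

**Proposition A1.** *(a) If $\kappa\le0$ and $0<\delta<1$, there is $c>0$ such that, for all $w\in\mathcal W$,*

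$$2G(w)-w(0)^2\ \ge\ c\inf_{c_0,c_1}\big\|w-c_0-c_1\log|x|\big\|^2_{H^{a/2}(\delta<|x|<4)}.$$

*(b) If $\kappa>0$, then $G(w)<0$ for some $w\in C_c^\infty(\mathbb R^d\setminus\{0\})$.*

**Proof.** *Step 1: diagonalization.* Let $\Theta$ be a spherical harmonic of degree $l$, extended homogeneously of degree 0. When $d=1$, $l$ is 0 or 1. The formula for the Fourier transform of a homogeneous function [16, Chapter IV] gives, for $-\gamma<\operatorname{Re}\sigma<0$,

$$L*(|x|^{-d-\sigma}\Theta)=\frac{|x|^{-\gamma-\sigma}\Theta}{\Lambda_l(\sigma)},\qquad 
\Lambda_l(\sigma)=2^a\,\frac{\Gamma(\frac{l+d+\sigma}2)\,\Gamma(\frac{l+a-\sigma}2)}{\Gamma(\frac{l-\sigma}2)\,\Gamma(\frac{l+\gamma+\sigma}2)}.$$

Suppose first that $w(0)=0$, and put $w_\Theta(\sigma)=\int w\,|x|^{-d-\sigma}\Theta\,dx$. For small negative $\operatorname{Re}\sigma$, Fubini's theorem gives

$$\int Aw\,|x|^{-\gamma-\sigma}\Theta\,dx=\Lambda_l(\sigma)w_\Theta(\sigma).$$

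This extends to $\operatorname{Re}\sigma=0$ by continuity. Apply Plancherel's theorem in the coordinates $(\log|x|,x/|x|)$ to $w$ and $|x|^aAw$. With $\Theta$ running over a real orthonormal basis, we obtain

$$G(w)=c\sum_\Theta\int_{-\infty}^\infty\operatorname{Re}\Lambda_l(i\tau)\,|w_\Theta(i\tau)|^2d\tau.\tag{A2}$$

*Step 2: proof of (b).* Expansion at 0 gives $\Lambda_0(\sigma)=C\{-\sigma+\kappa\sigma^2/2+O(\sigma^3)\}$, with real coefficients. Hence

$$\operatorname{Re}\Lambda_0(i\tau)=-C\kappa\tau^2/2+O(\tau^4).$$

Take $w(x)=\chi(T^{-1}\log|x|)$, with $0\ne\chi\in C_c^\infty(\mathbb R)$. By (A2) and dominated convergence, $TG(w)$ tends to a positive multiple of $-\kappa\int(\chi')^2$ as $T\to\infty$. This proves (b).

*Step 3: the argument of $\Lambda_l$.* From now on assume $\kappa\le0$. Let $\mu\le\nu$ be the numbers $a/2$ and $\gamma/2$, and put $z=(l+i\tau)/2$. The product formula for $\Gamma$ gives $\Lambda_l(i\tau)=|\Lambda_l(i\tau)|e^{-i\Omega(z)}$, where

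$$\Omega(z)=\sum_{j\ge0}\big[\arg(z+j)-\arg(z+j+\mu)-\arg(z+j+\nu)+\arg(z+j+\mu+\nu)\big].$$

The $j$th term is $O(|z+j|^{-2})$. So $\Omega$ is bounded and harmonic in the right half-plane, is continuous up to the boundary except at 0, and tends to 0 at infinity.

For $y>0$, the function $x\mapsto\arg(x+iy)=\int_x^\infty y(t^2+y^2)^{-1}dt$ is convex on $[0,\infty)$. Therefore $\Omega(iy)\ge0$. Shifting the index in the first term of the series gives

$$\Omega(iy)=\frac\pi2+y\int_0^\infty\frac{\omega(x)}{x^2+y^2}\,dx,$$

where

$$\omega(x)=\sum_{j\ge0}\big[1_{x\ge j+1}-1_{x\ge j+\mu}-1_{x\ge j+\nu}+1_{x\ge j+\mu+\nu}\big].$$

The series for $\psi$ shows that $\int_0^\infty\omega(x)x^{-2}dx=\kappa$.

There is a point $x_0>0$ with $\omega\ge0$ to its left and $\omega\le0$ to its right. To see this, note that $\mu<2$, because $\kappa=1/6$ at $\mu=\nu=2$ and $\kappa$ increases in both.

- If $\mu<1$, then $\omega\le0$, and $\omega$ vanishes below $x_0=\mu$.
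- If $1\le\mu<2$, then $\omega(x)$ is the number of intervals $[j+1,j+\mu)$ containing $x$, minus the number of intervals $[j+\nu,j+\mu+\nu)$ containing $x$. The former are disjoint and the latter cover $[\nu,\infty)$, so $x_0=\nu$ works.

Also $\omega$ has average value $-1$ over long intervals. Now

$$\int_0^\infty\frac{\omega(x)\,dx}{x^2+y^2}=\frac{\kappa x_0^2}{x_0^2+y^2}+\frac{y^2}{x_0^2+y^2}\int_0^\infty\frac{\omega(x)(x^2-x_0^2)}{x^2(x^2+y^2)}\,dx .$$

The first term is nonpositive and the second is negative. Thus $0\le\Omega(iy)<\pi/2$ for all $y>0$, and $\Omega(iy)\le\pi/2-cy^3$ for $y\le1$.

Since $\Omega(\bar z)=-\Omega(z)$, the maximum principle for bounded harmonic functions gives $|\Omega|<\pi/2$ in the open half-plane as well. By compactness and the decay at infinity, $\cos\Omega(z)\ge c$ for $\operatorname{Re}z\ge0$, $|z|\ge1/2$. Stirling's formula gives $|\Lambda_l(i\tau)|\asymp|z|^a$ in this region, while $|\Lambda_0(i\tau)|\asymp|\tau|$ for $|\tau|\le1$. We conclude that

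$$\operatorname{Re}\Lambda_l(i\tau)\ge\begin{cases}c\,\tau^4,& l=0,\ |\tau|\le1,\\ c\,(1+l^2+\tau^2)^{a/2},&\text{otherwise.}\end{cases}\tag{A3}$$

*Step 4: proof of (a).* Still assuming $w(0)=0$, regard $w$ as a function on the cylinder $\mathbb R\times S^{d-1}$. Split it into the part with $l=0$, $|\tau|\le1$, and a remainder.

By (A2) and (A3), the remainder has squared $H^{a/2}$ norm at most $CG(w)$. The first part is a function of $\log|x|$, each of whose derivatives of order at least 2 is bounded by $CG(w)^{1/2}$. Subtract its linear Taylor polynomial. Cylindrical and Euclidean Sobolev norms are equivalent on $\delta<|x|<4$, so (a) follows when $w(0)=0$.

For general $w$, apply this to $w_\eta(x)=w(x)-w(\eta x)$ and let $\eta\to0$. On the annulus, $w_\eta$ converges smoothly to $w-w(0)$. The form $G$ is dilation invariant, so

$$G(w_\eta)=2G(w)-\int L(x)\{w(\eta x)+w(x/\eta)\}Aw(x)\,dx.$$

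By dominated convergence, the last integral tends to $w(0)\int L\,Aw=w(0)^2$. This proves (a). ∎

### Appendix A.3. Proof of Proposition 1

For (a) and (b) we may take $f$ and $g$ smooth. Mollifying and contracting slightly gives approximations in $\mathcal F(2M)$ whose potentials converge uniformly, so that $\Phi$ and $\mathcal E$ converge.

Let $\varphi=f-g$, let $q$ be a density on the segment joining $g$ and $f$, and put $v=v_q$ and $w=(L*\varphi)/v$. The second derivative of $\Phi$ along the segment is

$$H(q,\varphi)=2\int\varphi w-\int qw^2 .$$

The number $\Delta$ is the integral of $H$ over the segment against a nonnegative weight of mass $\rho(1-\rho)/2$. It therefore suffices to bound $H$.

**Part (a).** We have $|\int\varphi w|\le\mathcal E(\varphi/v)^{1/2}\mathcal E(\varphi)^{1/2}$ and $\int qw^2\le C\|L*\varphi\|^2_{L^2(\mathbb B_1)}$. So (A1) gives $|H|\le C\mathcal E(\varphi)$.

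**Part (b).** Since $\int\varphi=0$, the function $w$ belongs to $\mathcal W$. Moreover,

$$\int\varphi w=\int(L*\varphi)\,Aw=\int v\,w\,Aw=\int q(z)\,G\big(w(z+\cdot)\big)\,dz .$$

This gives the identity on which the paper rests:

$$H(q,\varphi)=\int q(z)\Big[2G\big(w(z+\cdot)\big)-w(z)^2\Big]dz.\tag{A4}$$

By Proposition A1 the bracket is nonnegative. It is therefore at most $2H$ on a set of $q$-probability at least $1/2$. Choose $\delta<1$ with $M\,\mathrm{vol}(\mathbb B_{4\delta})<1/2$. That set then contains points $z_1,z_2\in\mathbb B_1$ with $|z_1-z_2|\ge4\delta$.

For $i=1,2$, Proposition A1 supplies constants $c_{0i},c_{1i}$ such that $w-c_{0i}-c_{1i}\log|x-z_i|$ has $H^{a/2}$ norm at most $C\sqrt H$ on the annulus $\delta<|x-z_i|<4$.

Both annuli contain the shell $2<|x|<3$. On this shell the functions $1$, $\log|x-z_1|$ and $\log|x-z_2|$ are linearly independent, since they are analytic with different singularities. By compactness, the independence is uniform over the admissible $z_1,z_2$. Subtracting the two approximations therefore shows that $c_{11}$, $c_{12}$ and $c_{01}-c_{02}$ are at most $C\sqrt H$ in absolute value.

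Put $c_0=c_{01}$, and fix $\chi\in C_c^\infty(\mathbb B_2)$ equal to 1 on $\mathbb B_1$. The two annuli cover $\mathbb B_3$ with overlap of width at least $2\delta$, so a partition of unity gives

$$\|\chi(w-c_0)\|_{H^{a/2}}\le C\sqrt H .$$

Let $\tilde\varphi=\varphi-c_0q$, so that $L*\tilde\varphi=v(w-c_0)$. By F1 and F2,

$$\mathcal E(\tilde\varphi)=\int\tilde\varphi\,\chi v(w-c_0)\le C\,\mathcal E(\tilde\varphi)^{1/2}\sqrt H .$$

Hence $\mathcal E(\tilde\varphi)\le CH$. Also $|c_0|=|\int\tilde\varphi\chi|\le C\mathcal E(\tilde\varphi)^{1/2}$. Therefore

$$\mathcal E(\varphi)\le2\mathcal E(\tilde\varphi)+2c_0^2\,\mathcal E(q)\le CH,$$

which proves (b).

**Part (c).** Take $w$ from Proposition A1(b). Let $q_0$ be a smooth density concentrated near 0, and write $v=v_{q_0}$. If $q_0$ is sufficiently concentrated, then $w$ vanishes on its support and $\int vwAw$ is close to $G(w)$, hence negative.

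Put $\varphi_0=A(vw)$. This function is smooth, integrates to 0, is $O((1+|x|)^{-d-a})$, and satisfies $L*\varphi_0=vw$. Consequently $H(q_0,\varphi_0)=2\int vwAw<0$.

To obtain compact support, put $\varphi_T=\chi(\cdot/T)\varphi_0-c_Tq_0$, where $c_T\to0$ is chosen to make $\int\varphi_T=0$. The potential of the discarded tail is at most

$$CT^{-a/2}\,L*(1+|\cdot|)^{-d-a/2}\le CT^{-a/2}v .$$

Thus $(L*\varphi_T)/v\to w$ uniformly and $\varphi_T\to\varphi_0$ in $L^1$. Fix $T$ so large that $H(q_0,\varphi_T)<0$.

Now mix $q_0$ with a small amount of a smooth, compactly supported density that is positive on the support of $\varphi_T$, and call the result $q$. For some $t_0>0$ and all $|t|\le t_0$, the function $q+t\varphi_T$ is a density and, by continuity, $H(q+t\varphi_T,\varphi_T)<0$. So $f=q+t_0\varphi_T$ and $g=q-t_0\varphi_T$ have $\Delta<0$ for all $\rho$. A dilation places both in $\mathbb B_1$ without changing $\Delta$. ∎

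### Appendix A.4. An Expansion of ALB

To cover combined and permuted samples, we allow the observations to be independent with differing densities in $\mathcal F(M)$. In this subsection $f$ and $g$ denote the *average* densities of the two samples, and $\eta$ is the largest uniform distance between the densities of any two observations.

Let $L_N=\min(L,N)$, and define

$$D(q)=\iint\frac{L_N(x-y)^2}{v_q(x)^2}\,q(x)q(y)\,dx\,dy-1 .$$

Put $\ell_N=\log N$ if $a=d/2$, and $\ell_N=1$ if $a>d/2$.

**Proposition A2.** *For $0<a<d$, $E|ALB-\Delta|\to0$ uniformly. If $d/2\le a<d$, then*

$$N\cdot ALB=N\Delta-\tfrac12\{D(f)+D(g)-D(f_\rho)\}+V+R,\tag{A5}$$

*where $EV=0$, $EV^2\le C\{\ell_N+N\mathcal E(f-g)\}$ and $E|R|\le C$. If $a>d/2$ and $\eta\to0$, then $E|R|\to0$.*

**Proof.** Let $\mathbf U$ be one of $\mathbf X$, $\mathbf Y$, $\mathbf Z$. Denote its size by $k$, its densities by $q_i$, and their average by $q$. Every leave-one-out estimate is at least $\min_{\mathbb B_2}L>0$, and the logarithm is Lipschitz on that range. Truncating $L$ at $N^{1/4}$ and using a variance bound therefore gives

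$$E|CV(\mathbf U)-\Phi(q)|\le C\int(L-N^{1/4})_++CN^{-1/4}\to0.$$

This is the first claim.

Now let $a\ge d/2$, and take integrals of powers of $L$ over $\mathbb B_2$. Then $\int L_N^2\le C\ell_N$. Put $\zeta_N=\int\min(L^3/N,NL)$, which bounds both $N\int(L-L_N)$ and $N^{-1}\int L_N^3$. If $a=d/2$, the set $\{L>t\}$ has volume $Ct^{-2}$, so $\zeta_N\le C$. If $a>d/2$, then $L^2$ is integrable, and $\zeta_N\to0$ by dominated convergence.

Define

$$\xi_{ij}=\frac{L_N(U_i-U_j)-(L_N*q_j)(U_i)}{v_q(U_i)},\qquad e_i=\frac1{k-1}\sum_{j\ne i}\xi_{ij}.$$

Then $E(\xi_{ij}\mid U_i)=0$ and $|\xi_{ij}|\le CL_N(U_i-U_j)$. The $i$th leave-one-out estimate equals $v_q(U_i)(1+e_i+e_i')$. Here $e_i'$ accounts for the truncation and for the omission of $q_i$ from the average, and $\sum_iE|e_i'|\le C(\zeta_N+\eta)$.

Since $1+e_i+e_i'\ge c$, we may replace the logarithm by a smooth function that agrees with it on $[c,\infty)$ and has three bounded derivatives. This gives

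$$|\log(1+e_i+e_i')-e_i+e_i^2/2|\le C(|e_i'|+|e_i|^3).$$

Rosenthal's inequality, applied given $U_i$, yields $\sum_iE|e_i|^3\le C(\ell_N^{3/2}N^{-1/2}+\zeta_N)$. It remains to treat $\sum e_i$ and $\sum e_i^2$.

*The linear term.* The variables $\xi_{ij}-E(\xi_{ij}\mid U_j)$ are uncorrelated for different unordered pairs, and contribute variance at most $C\ell_N$. The conditional expectations contribute, for each $j$, a centered function of $U_j$. Before centering, this function is uniformly within $C/N$ of $L*(q/v_q)$.

*The quadratic term.* Direct calculation gives $E\sum e_i^2=D(q)+O(\eta+\ell_N/N)$. Write $(k-1)^2\sum e_i^2=T_1+T_2$, where $T_1=\sum_{i\ne j}\xi_{ij}^2$ and $T_2=\sum\xi_{ij}\xi_{il}$ over distinct $i,j,l$. Counting shared indices gives

$$\operatorname{Var}T_1\le C\Big(N^2\int L_N^4+N^3\ell_N^2\Big)\le CN^4 .$$

Next, $E(\xi_{ij}\xi_{il}\xi_{i'j'}\xi_{i'l'})$ vanishes unless $j,l$ occur in the second triple and $j',l'$ occur in the first. Two kinds of terms remain.

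- There are $O(N^3)$ terms in which the triples coincide as sets. Each is $O(\ell_N^2)$.
- There are $O(N^4)$ terms with $\{j,l\}=\{j',l'\}$ and $i\ne i'$. Each is $O(1)$, because $\int_{\mathbb B_1}L(x-y)L(x-y')\,dx\le C(1+|\log|y-y'||)$, which is square integrable.

Hence $\operatorname{Var}\sum e_i^2\le C$.

With $J_q=\log v_q+L*(q/v_q)$, we have shown that

$$k\,CV(\mathbf U)=k\Phi(q)+\sum_i\{J_q(U_i)-EJ_q(U_i)\}-\tfrac12D(q)+V'+R',$$

where $EV'=0$, $EV'^2\le C\ell_N$ and $E|R'|\le C(\zeta_N+\eta)+o(1)$.

On combining the three samples, the middle sums become centered sums of $(J_f-J_{f_\rho})(X_i)$ and $(J_g-J_{f_\rho})(Y_j)$. For $q=f_\rho$,

$$J_f-J_q=\log\frac{v_f}{v_q}+L*\frac{f-q}{v_q}+L*\Big(f\,\frac{v_q-v_f}{v_fv_q}\Big).$$

By (A1), each term has squared $L^2(\mathbb B_1)$ norm at most $C\mathcal E(f-g)$, and the same holds with $g$ in place of $f$. The variance of these sums is therefore at most $CN\mathcal E(f-g)$. This proves (A5). ∎

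We also need two properties of $D$. Young's inequality and (A1) give

$$|D(q)-D(q')|\le C\ell_N\|q-q'\|_2 .\tag{A6}$$

For independent $U,U'$ with density $q\in\mathcal F(M)$, we have $P(|U-U'|\le t)\asymp t^d$ for $t\le1$. The lower bound follows by partitioning into cubes and applying the Cauchy–Schwarz inequality. So, for $a=d/2$ and large $N$,

$$c\log N\le D(q)\le C\log N .\tag{A7}$$

### Appendix A.5. Proofs of R1 and R2

Let $ALB^*$ be computed from a uniformly random permutation of the data. Given the permutation, Proposition A2 applies. The two average densities have mixture $f_\rho$ and difference $\lambda(f-g)$, where $\lambda$ is a centered, rescaled hypergeometric variable with $E\lambda^2\le C/N$. Moreover, for any number $x$, the definition of a quantile gives

$$E|t_{m,n}-x|\le\frac{E|ALB^*-x|}{\min(\alpha,1-\alpha)}.\tag{A8}$$

**Proof of R1.** Propositions 1(a) and A2 give $E|ALB^*|\to0$. By (A8), $t_{m,n}\to0$ in probability. Also $ALB-\Delta\to0$ in probability. Parts (b) and (c) of Proposition 1 now give the result, since $\mathcal E(f-g)>0$ for distinct densities. ∎

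**Proof of R2.** When $f\equiv g$, (A5) reads $N\cdot ALB=-D(f)/2+V+R$. By (A7) and the inequalities of Chebyshev and Markov, $P(ALB>0)\le C/\log N$.

For general $f$ and $g$, apply (A5) to the permuted data, and use Proposition 1(a), (A6) and (A8). This gives

$$E\big|Nt_{m,n}+\tfrac12D(f_\rho)\big|\le C\sqrt{\log N}.\tag{A9}$$

With (A7), this proves (a).

Now let $d\le7$, so that $\kappa<0$, and put $S=N\mathcal E(f-g)$. Hölder's inequality in the Fourier variable gives

$$\|f-g\|_2\le\|f-g\|_{H^s}^{1-2r}\,\|f-g\|_{H^{-d/4}}^{2r}.$$

By F2, it follows that $S\ge cN\|f-g\|_2^{1/r}$ on $\mathcal A(s,\varepsilon)$.

Proposition 1(b), (A5) and (A7) give

$$N\cdot ALB\ge cS-C\log N+V+R,\qquad EV^2\le C(\log N+S).$$

If $C_0$ is large enough, then $S$ is at least a large multiple of $\log N$, and so $P(ALB\le0)\le C/\log N$. Together with (a), this proves (b).

For (c), use (A6) and (A9) instead to obtain

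$$N(ALB-t_{m,n})\ge cS-C\|f-g\|_2\log N-R'',\qquad E|R''|\le C\big(\sqrt{\log N}+\sqrt S\big).$$

The condition on $\varepsilon_N$ gives $S/\sqrt{\log N}\to\infty$. It also gives $S/(\|f-g\|_2\log N)\ge cN^r/\log N\to\infty$. Both limits are uniform, so (c) follows. ∎

### Appendix A.6. Proof of R3

We use the alternatives of [3]. Let $g$ be uniform on $\mathbb B_1$, and divide a cube inside $\mathbb B_1$ into $p^d$ equal cells with centers $x_j$. Let $\vartheta$ be the $d$-fold Laplacian of a smooth function with sufficiently small support about 0, scaled so that $\|\vartheta\|_2=1$. For signs $\tau_j$, put

$$f_\tau=g+\varepsilon\sum_j\tau_j\,\vartheta\big(p(x-x_j)\big),\qquad p=\lfloor c\,\varepsilon^{-1/s}\rfloor .$$

The summands have disjoint supports. Scaling and interpolation give

$$\|f_\tau-g\|_2=\varepsilon,\qquad\|f_\tau-g\|_{H^s}\le C\varepsilon p^s,\qquad \mathcal E(f_\tau-g)\le C\varepsilon^{2+a/s}\quad(0<a<d).$$

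So $(f_\tau,g)\in\mathcal A(s,\varepsilon)$ when $c$ and $\varepsilon$ are small.

**The exponent $a=d/2$.** If $\varepsilon=o((\log N/N)^r)$, then $N\mathcal E(f_\tau-g)=o(\log N)$. By Proposition 1(a), (A5) and (A6), $N\cdot ALB=-D(g)/2+o_p(\log N)$. By (A7), the power tends to 0.

In the remaining cases take $\varepsilon=N^{-r+\delta}$, so that $N\varepsilon^{2+d/(2s)}=N^{\delta/r}$.

**Case (a).** Since $a>d/2$, we have $N\mathcal E(f_\tau-g)\to0$ for small $\delta$. Also $D(g)$ tends to

$$D_\infty=\int\frac{\operatorname{Var}L(x-Y_1)}{v_g(x)^2}\,g(x)\,dx\in(0,\infty).$$

Thus (A5) and (A6) give $N\cdot ALB=-D_\infty/2+V+o_p(1)$, with $EV=0$ and $EV^2\le C$. Cantelli's inequality bounds $P(V\le D_\infty/4)$ away from 0. Hence the power is bounded away from 1.

**Cases (b) and (c).** Let $L$ be the kernel in use, including its bandwidth in case (c). Define

$$W_{ij}=\frac{L(Z_i-Z_j)}{\sum_{l\ne i}L(Z_i-Z_l)}\quad(i\ne j),\qquad W_{ii}=0,$$

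and let $\|W\|_F$ be the Frobenius norm.

*Step 1: under the null hypothesis, rejection is very unlikely when $\|W\|_F$ is large.* The kernel decreases with distance, so $W_{ij}\le1/l$ if $Z_j$ is the $l$th nearest neighbor of $Z_i$. Among points with distinct interpoint distances, a given point is one of the $l$ nearest neighbors of at most $C_dl$ others [17]. Summation by parts shows that the column sums of $W$ are at most $C\log N$. The row sums equal 1, so $\|W\|_{op}^2\le C\log N$.

Let $y_i=\pm1$ indicate the sample containing $Z_i$. Since $m=n$, the $i$th Bayes factor is $\frac{N-1}{N-2}\{1+y_i(Wy)_i\}$. The inequality $\log(1+x)\le x-x^2/4$ on $(-1,1]$ gives, for $N\ge4$,

$$N\cdot ALB\le2+y^\top Qy,\qquad Q=W-\tfrac14W^\top W .$$

Here

$$\operatorname{tr}Q=-\tfrac14\|W\|_F^2,\qquad \|Q\|_{op}\le C\log N,\qquad \|Q\|_F^2\le C\|W\|_F^2\log N.$$

For independent symmetric signs, the Hanson–Wright inequality [18] states that

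$$P(y^\top Qy-\operatorname{tr}Q\ge t)\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|_{op})\}.$$

Under the null hypothesis, given the unlabeled observations, the $y_i$ are such signs conditioned to sum to 0. That event has probability at least $1/(N+1)$. So for every $\beta>0$ and large $N$,

$$P_0\big(ALB>0,\ \|W\|_F^2\ge N^\beta\big)\le2(N+1)\exp(-cN^\beta/\log N).\tag{A10}$$

*Step 2: for some $\beta>0$, $\|W\|_F^2\ge N^\beta$ with probability tending to 1 under $(f_\tau,g)$, uniformly in $\tau$.*

In case (c), Chernoff's bound shows that, with probability tending to 1, every subinterval of $[-1,1]$ of length $b\ge N^{-1+\epsilon}$ contains between $cNb$ and $CNb$ observations. Take $b$ to be the bandwidth. Then $\sum_{l\ne i}L_0((Z_i-Z_l)/b)\le CNb$, because $L_0$ is integrable and decreasing. Each row of $W$ therefore has at least $cNb$ entries of size at least $c/(Nb)$. This gives $\|W\|_F^2\ge c/b\ge cN^\epsilon$.

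In case (b), take $L=|u|^{-\gamma}$ with $\gamma>d/2$. We have $\sum_jW_{ij}^2=T(2\gamma)/T(\gamma)^2$, where $T(\gamma)=\sum_{j\ne i}|Z_i-Z_j|^{-\gamma}$ is log-convex. So $\|W\|_F$ is nondecreasing in $\gamma$, and we may assume $d/2<\gamma<d$.

Put $\beta_0=2-d/\gamma\in(0,1)$. The number of pairs with $L(Z_i-Z_j)\ge N$ has mean of exact order $N^{\beta_0}$ and variance $O(N^{\beta_0})$. Given such a pair, Markov's inequality shows that $\sum_{l\ne i,j}L(Z_i-Z_l)$ exceeds $N\log N$ with probability at most $C/\log N$. Otherwise $W_{ij}\ge1/(1+\log N)$. Hence $\|W\|_F^2\ge cN^{\beta_0}/\log^2N$ with probability tending to 1.

*Step 3: change of measure.* Let $\bar P$ be the law of the data when the signs $\tau_j$ are independent and symmetric, and let $P_0$ be the law under $(g,g)$. With $\tau'$ an independent copy of $\tau$,

$$E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E\Big(1+C\varepsilon^2p^{-d}\sum_j\tau_j\tau_j'\Big)^m\le\exp(CN^2\varepsilon^4p^{-d})\le\exp(CN^{2\delta/r}).$$

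Choose $\delta<r$ with $2\delta/r<\beta$. By (A10) and the Cauchy–Schwarz inequality, $\bar P(ALB>0,\ \|W\|_F^2\ge N^\beta)\to0$. Step 2 then gives $\bar P(ALB>0)\to0$. The smallest power is at most this average, which completes the proof. ∎
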